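# The Limit of the Nonparametric Least-Squares Estimator of Tumor Growth at Ages below the Shortest Screening Gap

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When screenings are at least $\mu$ apart, the data may not determine the tumor growth function at tumor ages below $\mu$. The nonparametric least-squares estimator of Cheng, Zhang and Lu still reports a curve at those ages, and we ask which curve it is. We assume bounded growth functions, sizes measured at detection, and positive Lipschitz densities for onset times and screening intervals. We show that the estimator converges to the set of curves that have the largest initial size among those fitting the conditional mean of the data. The selection is caused by noise in the estimated onset distribution. For multistage onset and strictly increasing growth, the limit below $\mu$ is a staircase given by a Gauss–Radau or Gauss–Lobatto rule. For exponential onset it is a horizontal line.

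The staircase can persist when the true curve is identified. Suppose that a vanishing fraction $\epsilon_n$ of the $n$ onset times comes from an analytic density. The estimator is then consistent if $n^{1/3}\epsilon_n\to\infty$ and converges to the staircase if $n^{1/3}\epsilon_n\to0$. With a known screening design, another estimator is consistent whenever $n^{1/2}\epsilon_n\to\infty$.

*Some key words:* Gaussian quadrature; interval censoring; nonparametric least-squares estimate; tumor growth; weak identification.

## 1. INTRODUCTION

The early growth of a tumor determines how often a population should be screened. It is also hard to observe, because onset is only known to lie between two screenings. Cheng et al. (2013) proposed a nonparametric method for such data. They estimate the onset distribution by the nonparametric maximum likelihood estimator (NPMLE), use it to average a candidate growth curve over each onset interval, and fit a monotone curve by least squares. They proved this nonparametric least-squares estimator (NPLSE) consistent in a distance between the averaged curves, assuming that onset intervals have a positive minimum length. Related two-stage methods were developed for pubertal growth by Zhang et al. (2016) and Chu et al. (2019, 2020).

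Two different curves can have the same averages, so this form of consistency need not say what the estimator does at young tumor ages. The breast cancer analysis of Cheng et al. gives a reason to look more closely. With wide onset intervals their estimate was essentially a horizontal line, and they had to construct narrower working intervals. To our knowledge, it has not been asked whether the NPLSE has a systematic preference among curves that fit equally well.

We show that it does, in a model with separated random screenings, smooth onset density and sizes measured at detection. The NPLSE makes the size at onset as large as the data allow. Under the multistage model of carcinogenesis (Armitage & Doll, 1954), this turns a strictly increasing growth curve into a staircase whose jumps are at quadrature nodes.

Several earlier ideas are close. An explicit penalty can select one element of an identified set (Chen & Pouzo, 2012). First-stage noise biases two-stage least squares when there are many weak instruments (Bekker, 1994; Chao & Swanson, 2005), and can contribute to the limit of a moment estimator (Han & Phillips, 2006). Here the penalty is implicit, and has to be derived from the local fluctuations of the NPMLE. Groeneboom (1996) obtained the pointwise limit law of the NPMLE for two separated inspections; see Groeneboom (2025) for a recent account. We need joint behavior over the whole window, which we obtain from an $L_2$ comparison with an estimator modeled on the one-step estimator of Groeneboom & Wellner (1992). The quadrature theory we use is classical (Karlin & Studden, 1966).

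Section 2 describes the estimator and Section 3 gives its limit. Section 4 computes the limit for multistage onset, and Section 5 treats weak identification. Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2. THE NONPARAMETRIC LEAST-SQUARES ESTIMATOR

Each subject has a finite random set of screening times in a window $[0,\tau]$, an onset time $T$ with distribution function $F$, and a size process $Y(x)$ indexed by tumor age $x$. These three are independent. The growth function is $G_0(x)=EY(x)$.

The screenings divide the line into intervals, and we observe the interval $(L,R]$ containing $T$. Thus $L=-\infty$ if onset precedes the first screening, and $R=\infty$ if it follows the last. Consecutive screenings are at least $\mu\in(0,\tau)$ apart, so the bounded intervals lie in
$$\Omega=\{(l,r):0\le l,\ l+\mu\le r\le\tau\}.$$
When $(L,R)\in\Omega$ we also observe $Y=Y(R-T)$. The data are $n$ independent copies of these observations.

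Let $\mathcal G$ be the class of nondecreasing right-continuous functions from $[0,\tau)$ to $[0,\nu]$, for a fixed $\nu<\infty$. We regard $dG$ as a measure with an atom $G(0)$ at zero. Put $p_F(l,r)=F(r)-F(l)$, and on $\Omega$ define
$$K_FG(l,r)=\frac{\int_{(l,r]}G(r-t)\,dF(t)}{p_F(l,r)}=\int\kappa_{F,x}(l,r)\,dG(x),\qquad \kappa_{F,x}=\frac{\{F(r-x)-F(l)\}_+}{p_F}.\tag{1}$$
Then $E(Y\mid L,R)=K_FG_0(L,R)$. The estimator has two steps.

1. Let $\hat F$ maximise $\prod_{i=1}^n p_F(L_i,R_i)$, and take it constant on $[0,\tau]$ between observed endpoints.
2. Let $\hat G$ be any minimiser over $\mathcal G$ of
$$\widehat{LS}(G)=\sum_{i:(L_i,R_i)\in\Omega}\{Y_i-K_{\hat F}G(L_i,R_i)\}^2.$$

## 3. THE LIMIT OF THE ESTIMATOR

Let $Q(A)$ be the expected number of a subject's screening intervals that belong to the set $A$. The law of $(L,R)$ is then $p_F\,dQ$. For use in Section 5, we allow $F=F_n$ to depend on $n$. The ordinary case is $F_n=F_0$.

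*Condition* 1. The measure $Q$ has Lipschitz densities $q(l,r)$ on $\Omega$, $q_-(r)$ on $\{-\infty\}\times[0,\tau]$ and $q_+(l)$ on $[0,\tau]\times\{\infty\}$. Moreover $q>0$ on $\Omega$ and $q_-+q_+>0$ on $[0,\tau]$.

*Condition* 2. The distribution $F_0$ has a positive Lipschitz density $f_0$ on $[0,\tau]$, with $F_0(0)>0$ and $F_0(\tau)<1$. The $F_n$ have uniformly Lipschitz densities on $[0,\tau]$, and $\sup_{[0,\tau]}|F_n-F_0|\to0$.

*Condition* 3. We have $G_0\in\mathcal G$, and $\sup_xE\exp\{c|Y(x)|\}<\infty$ for some $c>0$.

*Remark.* Condition 1 holds for two screenings distributed uniformly on $\Omega$ when $\tau>2\mu$. It also holds for a stationary renewal schedule whose gaps are $\mu$ plus an exponential variable. Condition 2 says that onset is possible before, throughout and after the window.

Up to a constant factor, the distance used by Cheng et al. is given by
$$d^2(G,G_0)=\iint_\Omega(K_{F_0}G-K_{F_0}G_0)^2\,p_{F_0}\,q\,dl\,dr.$$
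We call $\mathcal S=\{G\in\mathcal G:d(G,G_0)=0\}$ the identified set.

**PROPOSITION 1.** *Under Conditions 1–3, a function $G\in\mathcal G$ belongs to $\mathcal S$ if and only if $G=G_0$ on $[\mu,\tau)$ and*
$$\int_0^\mu(G-G_0)(x)f_0(r-x)\,dx=0\qquad(\mu\le r\le\tau).\tag{2}$$
*The maximum $\gamma=\max_{G\in\mathcal S}G(0)$ is attained.*

If $F_0$ were known and used in step 2, the criterion would be constant on $\mathcal S$. Estimating $F_0$ breaks the tie. Let $\mathcal S^*=\{G\in\mathcal S:G(0)=\gamma\}$.

**THEOREM 1.** *Suppose that Conditions 1–3 hold and that $\sup_{[0,\tau]}|F_n-F_0|=o(n^{-1/3})$. Then*
$$\inf_{G\in\mathcal S^*}\int_0^\tau|\hat G-G|\,dx\to_p0,\qquad d(\hat G,G_0)=o_p(n^{-1/3}).$$
*The same conclusions hold if step 2 is restricted to functions with $G(0)=0$.*

The last statement means that imposing a zero size at onset does not help, because the estimate can jump immediately afterwards.

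The reason for the theorem is as follows. Write $H=K_{F_0}G_0$. For $G\in\mathcal S$, the error $K_{\hat F}G-K_FG$ contains the term
$$-\{H-G(0)\}\{\hat F(r)-F(r)\}/p_F.$$
The other terms involve $\hat F-F$ at other points, with which this term is asymptotically uncorrelated. Its square therefore acts as a penalty of order $n^{-2/3}$, which decreases as $G(0)$ increases. The noise in the sizes does not affect the choice at this order.

## 4. MULTISTAGE ONSET

We say that $f_0$ has *order $k$* if, on $[0,\tau]$,
$$f_0(t)=\sum_j\pi_j(t)e^{-\theta_jt},\qquad k=\sum_j(1+\deg\pi_j),$$
with distinct real $\theta_j$ and nonzero polynomials $\pi_j$. Onset after $k$ independent exponential waiting times, counted from a birth time $-t_0<0$, has order $k$. So does the Armitage–Doll power law $f_0(t)\propto(t+t_0)^{k-1}$.

Let $\mathcal U$ be the $(k+1)$-dimensional space of functions whose derivatives lie in the span of $x^ie^{\theta_jx}$, $0\le i\le\deg\pi_j$.

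**THEOREM 2.** *Suppose that the assumptions of Theorem 1 hold, that $f_0$ has order $k$, and that $G_0$ is strictly increasing on $[0,\mu]$. Then $\mathcal S^*$ consists of a single function $G^*$, so that $\hat G\to_pG^*$ in $L_1$. This function equals $G_0$ on $[\mu,\tau)$ and satisfies $G^*(0)>G_0(0)$. On $[0,\mu]$, the measure $dG^*$ consists of an atom at zero, $\lfloor k/2\rfloor$ atoms in $(0,\mu)$ and, when $k$ is odd, an atom at $\mu$. It satisfies*
$$\int_{[0,\mu]}\Phi\,dG^*=\int_{[0,\mu]}\Phi\,dG_0\qquad(\Phi\in\mathcal U).\tag{3}$$

Thus $dG^*$ is the generalised Gauss–Radau rule for $dG_0$ when $k$ is even, and the generalised Gauss–Lobatto rule when $k$ is odd. It does not depend on the densities in Condition 1.

*Example* 1. For exponential onset with rate $\theta$, the limit on $[0,\mu)$ is the constant
$$\int_0^\mu G_0(x)e^{\theta x}dx\Big/\int_0^\mu e^{\theta x}dx.$$
Cheng et al. simulated $\theta=1/5$ and $G_0(x)=2x+0.02$, but their screening gaps had no positive lower bound. Under Conditions 1–3 with $\mu=2$, the limit is about $2.15$ on an interval over which the true curve rises from $0.02$ to $4.02$.

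*Example* 2. Take the power law and $G_0(x)=x$, so that the rules are the classical ones. For $k=2$, the limit is $\mu/4$ on $[0,2\mu/3)$ and $\mu$ on $[2\mu/3,\mu)$. For $k=3$ it is given by Simpson's rule, and equals $\mu/6$ on $[0,\mu/2)$ and $5\mu/6$ on $[\mu/2,\mu)$. Constant growth is reported as a growth spurt at a reproducible age.

## 5. WEAK IDENTIFICATION

In Theorem 2 the conditional mean of the data does not determine $G_0$. The staircase also appears when it does. Let $\Gamma$ be a distribution function whose density is real analytic on the line, such as a normal distribution, and let
$$F_n=(1-\epsilon_n)F_0+\epsilon_n\Gamma,\qquad0<\epsilon_n<1,\quad\epsilon_n\to0.\tag{4}$$

**THEOREM 3.** *Suppose that Conditions 1–3 and (4) hold, that $f_0$ has order $k$, and that $G_0$ is strictly increasing on $[0,\mu]$. For every $n$, the only $G\in\mathcal G$ with $K_{F_n}G=K_{F_n}G_0$ is $G_0$. Moreover the following hold, with convergence in $L_1$.*

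(a) *If $n^{1/3}\epsilon_n\to\infty$, then $\hat G\to_pG_0$.*

(b) *If $n^{1/3}\epsilon_n\to0$, then $\hat G\to_pG^*\ne G_0$.*

(c) *There is an estimator $\check G$, which uses $Q$ but not $F_0$, $\Gamma$ or $\epsilon_n$, such that $\check G\to_pG_0$ whenever $n^{1/2}\epsilon_n\to\infty$.*

(d) *If $n^{1/2}\epsilon_n$ is bounded, there are size processes with means $G_0$ and $G^*$ such that no estimator is consistent for both, even if $Q$ and $F_n$ are known.*

Hence for $n^{-1/2}\ll\epsilon_n\ll n^{-1/3}$ the growth curve can be recovered, but the NPLSE converges to a different curve. The threshold $n\epsilon_n^2\asymp n^{1/3}$ matches that of two-stage least squares with $n^{1/3}$ instruments.

## 6. DISCUSSION

The NPLSE can fit the observed sizes well and vary little between samples while being wrong at young tumor ages. A positive initial size, a plateau or a spurt below the shortest screening gap may be produced by the method itself. In this range it is safer to report the spread of all curves that fit the data.

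The horizontal line found by Cheng et al. resembles Example 1. Their registry data have current status form, however, and are not covered by our theorems. We have also not treated exactly periodic screening, the use of sizes of tumors found at the first screening, or the boundary case $\epsilon_n\asymp n^{-1/3}$. The results are asymptotic, and we have not studied how quickly the staircase becomes visible in finite samples.

## APPENDIX: PROOFS

Throughout, $F=F_n$, $p=p_F$, $K=K_F$, $\kappa_x=\kappa_{F,x}$ and $f=F'$. Let $P$ be the law of one observation and $\mathbb P_n$ the empirical measure. Their $L_2$ norms are $\|\cdot\|$ and $\|\cdot\|_n$, with corresponding inner products. Lebesgue norms are written $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\|\phi\|_{BV}=\sup|\phi|+TV(\phi)$. Functions defined on $\Omega$ or on $[0,\tau]$ are extended by zero.

The constants $c,C>0$ may change from line to line. For large $n$, both $p$ and $f$ are bounded away from zero. Put
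$$\beta=n^{-1/3},\quad\lambda=\log^3n,\quad\omega=\beta\log n,\quad N=\lceil n^{1/4}\rceil,\quad b=\tau/N.$$

### A·1. Proof of Proposition 1

On $\Omega$ put
$$M_{G,F}(l,r)=p_FK_FG=\int_0^{r-l}G(x)f(r-x)\,dx.$$
This is continuous, so $G\in\mathcal S$ exactly when $M_{G-G_0,F_0}$ vanishes identically. Differentiating in $l$ shows that then $G=G_0$ on $[\mu,\tau)$. Given this equality, vanishing is equivalent to (2).

By Helly's theorem, $\mathcal G$ is compact in $L_1$. If $G_j\to G$ in $L_1$, then $K_{F_0}G_j\to K_{F_0}G$ uniformly. Also, by monotonicity and right-continuity,
$$\limsup_jG_j(x_j)\le G(0)\quad\text{whenever }x_j\to0.\tag{A1}$$
Hence $\mathcal S$ is compact and the maximum is attained. ∎

### A·2. The error of the NPMLE

For a bounded function $\phi$ on $[0,\tau]$, define the score $s\phi=\{\phi(r)-\phi(l)\}/p$. Telescoping over a subject's screening intervals gives $Ps\phi=0$. Also
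$$P(s\phi\,s\psi)=\int a\phi\psi-\iint_\Omega\frac qp\{\phi(l)\psi(r)+\phi(r)\psi(l)\},\tag{A2}$$
where, with integrals over sections of $\Omega$,
$$a(t)=\frac{q_-(t)}{F(t)}+\frac{q_+(t)}{1-F(t)}+\int\frac qp(l,t)\,dl+\int\frac qp(t,r)\,dr.$$
The function $a$ is Lipschitz and bounded away from zero. As $n\to\infty$, $a$ and $f$ converge uniformly to their versions $a_0$ and $f_0$ under $F_0$.

Let $W(t)=\mathbb P_ns1_{[0,t]}$, and let $\bar W$ interpolate $W$ linearly on a grid of mesh $\rho=\tau/\lceil n^{1/3}\log^3n\rceil$. Bernstein's inequality and a union bound on a grid of mesh $1/n$ show that the increments of $W$ over distances at most $\rho$ are uniformly $O_p\{(\rho\log n/n)^{1/2}\}$. Therefore
$$\sup|W-\bar W|=o_p(\beta^2),\qquad\sup|\bar W'|=O_p(\beta\log^2n).\tag{A3}$$

Let $\tilde F$ be the projection of $F+\bar W'/a$ onto the nondecreasing functions in $L_2(a\,dt)$, and put $\Delta=\tilde F-F$. This projection $y\mapsto\tilde y$ preserves order and $a$-weighted integrals, and commutes with adding constants. It is therefore a contraction in the supremum norm. It is also a contraction in $L_1(a\,dt)$, since
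$$\int a(\tilde y_1-\tilde y_2)_+\le\int a(\widetilde{y_1\vee y_2}-\tilde y_2)=\int a(y_1-y_2)_+.$$

Let $Z$ be $\Delta/\beta$ truncated at $\pm\lambda$. By (A3), with probability tending to one,
$$\Delta=\beta Z,\qquad\sup|Z|\le\lambda,\qquad TV(Z)\le C/\beta.$$
All pathwise bounds below are on this event.

**LEMMA 1.** *There is a positive continuous function $\sigma^2$ on $[0,\tau]$ for which the following hold, uniformly over $\|w\|_{BV}\le1$.*

(i) *$\int wZ^2=\int w\sigma^2+o_p(1)$, and $\sup_{x\ge\omega}|\int w(t)Z(t)Z(t-x)\,dt|=o_p(1)$.*

(ii) *$E(\int_JeZ)^2=o(b^2)$, uniformly over intervals $J$ of length at most $2b$ and nonrandom functions $|e|\le1$.*

(iii) *$|\int_I\phi wZ|\le o_p(1)(\|\phi1_I\|_2+\beta)$, uniformly over intervals $I\subset[0,\tau]$ and absolutely continuous $\phi$ with $TV(\phi')\le1$ on $I$. In particular, $\int wZ=o_p(1)$.*

*Proof.* We first show that, uniformly over $t,t'\in[\omega,\tau-\omega]$ with $|t-t'|\ge\omega$,
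$$EZ(t)Z(t')\to0,\qquad EZ(t)^2-\sigma^2(t)\to0.\tag{A4}$$

For an interval $J$ of length $|J|\ge\beta$, the maximal inequality for classes with bounded uniform entropy integral (van der Vaart & Wellner, 1996, Theorem 2·14·1) gives
$$E\sup_{u,v\in J}|\bar W(u)-\bar W(v)|^4\le C(|J|/n)^2.\tag{A5}$$
The min–max formula for isotonic regression gives
$$\Delta(t)\le C\beta+C\sup_{u\le t}\frac{|\bar W(t+\beta)-\bar W(u)|}{t+\beta-u}.$$
By (A5), the part of the supremum with denominator between $2^j\beta$ and $2^{j+1}\beta$ has $L_4$ norm at most $C2^{-j/2}\beta$. Summing over $j$, and bounding $-\Delta(t)$ in the same way, gives $EZ(t)^4\le C$.

It now suffices to find the joint limit law along admissible sequences $t_n\to t$ and $t_n'\to t'$. Consider the process $\beta^{-2}\{W(t_n+\beta u)-W(t_n)\}$ and its counterpart at $t_n'$. By (A2), their covariance functions converge to those of Brownian motions with variances $a_0(t)$ and $a_0(t')$. Their cross-covariances are $O(\beta)$, and their summands are $O(\beta)$. The functional central limit theorem for triangular arrays (van der Vaart & Wellner, 1996, Theorem 2·11·1) gives convergence on compact sets to independent Brownian motions. By (A3), the same holds for $\bar W$.

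By the switch relation (Groeneboom & Jongbloed, 2014), the event $\Delta(t_n)\le\beta z$ is determined by whether a minimiser of
$$v\mapsto\bar W(v)+\int_0^va\{F-F(t_n)-\beta z\}$$
lies to the right of $t_n$. After centring and rescaling, this process converges to
$$a_0(t)^{1/2}\mathbb B(u)+a_0(t)f_0(t)u^2/2-a_0(t)zu,$$
where $\mathbb B$ is two-sided Brownian motion. Its drift is at least $cu^2-C|u|$, so (A5) on dyadic intervals makes the rescaled minimisers tight. The argmin theorem then shows that $Z(t_n)$ converges in law to $\{4f_0(t)/a_0(t)\}^{1/3}\mathbb C$, where $\mathbb C=\arg\min_u\{\mathbb B(u)+u^2\}$. The limits at $t_n$ and $t_n'$ are independent. Since $\mathbb C$ is symmetric, (A4) holds with $\sigma^2=(4f_0/a_0)^{2/3}E\mathbb C^2$.

For (i), changing one observation changes $\bar W'$ by at most $C/n$ in $L_1$. By the contraction property, it changes $Z$ by at most $Cn^{-2/3}$ in $L_1$, and hence changes $\int_IZ(t)Z(t-x)\,dt$ by at most $C\lambda n^{-2/3}$. By McDiarmid's (1989) bounded differences inequality, this integral is within $n^{-1/7}$ of its mean except with probability $2\exp(-cn^{1/21}/\lambda^2)$.

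Take a union bound over $x$ and the endpoints of $I$ on a grid of mesh $1/n$. The bounds on $\sup|Z|$ and $TV(Z)$ extend the result to all $x$ and $I$. The means are given by (A4), since the boundary zones contribute $O(\omega\lambda^2)$. Integration by parts passes from indicators of intervals to $w$.

For (ii), (A4) gives $\int_J\int_J|EZ(t)Z(t')|\,dt\,dt'\le o(b^2)+Cb\omega\lambda^2=o(b^2)$.

For (iii), divide $[0,\tau]$ into $N$ blocks of length $b$. By (ii), the $L_2$ projection of $Z$ onto the blockwise affine functions has norm $o_p(1)$. Discard the at most two incomplete blocks in $I$, and replace $w$ by its block averages. Each step changes the integral by at most $C\lambda b^{1/2}\|\phi1_I\|_2$.

Next replace $\phi$ by its blockwise affine projection. The squared $L_2$ error is at most $\sum_Jb^3\,TV_J(\phi')^2\le b^3$, so the integral changes by at most $C\lambda b^{3/2}=o(\beta)$. What remains is the integral of $Z$ against a blockwise affine function of norm at most $\|\phi1_I\|_2$. ∎

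To compare $\mathbb P_n$ with $P$, partition each of the two censored half-lines into $\lceil n^{3/4}\rceil$ intervals of equal probability. Partition $\Omega$ into squares of side $\delta=(\tau-\mu)/\lceil n^{2/5}\rceil$, with half-squares along $r=l+\mu$. Let $\operatorname{osc}g$ be the function that equals, on each cell, the oscillation of $g$ there. Subjects with no screening can be ignored, because all the functions we use vanish for them.

**LEMMA 2.** *With probability tending to one, for all bounded measurable $g$ and all $\phi\ge0$ of bounded variation,*
$$|\mathbb P_ng-Pg|\le n^{-1/11}P|g|+2P\operatorname{osc}g,\tag{A6}$$
$$\mathbb P_n[1_\Omega\{\phi(L)+\phi(R)\}]\le C\|\phi\|_1+Cn^{-3/4}\|\phi\|_{BV}.\tag{A7}$$

*Proof.* Every cell has probability at least $cn^{-4/5}$. By Bernstein's inequality, all cell frequencies therefore have relative error at most $n^{-1/11}$, with probability tending to one. Replacing $g$ by its $P$-average on each cell gives (A6). Similarly, every interval of a grid of mesh $n^{-3/4}$ contains at most $Cn^{1/4}$ observed endpoints, which gives (A7). ∎

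**LEMMA 3.** *The difference $D=\hat F-\tilde F$ on $[0,\tau]$ satisfies $\|D\|_2=o_p(\beta)$.*

*Proof.* The function $\tilde F$ is nondecreasing and uniformly close to $F$, so it extends to a distribution function. We have $p_{\hat F}/p_{\tilde F}=1+\xi$, where $\xi=sD/(1+s\Delta)$ is bounded. Since $\hat F$ maximises the likelihood and $\log(1+\xi)\le\xi-c\xi^2$, we get $c\,\mathbb P_n\xi^2\le\mathbb P_n\xi$. Expanding $(1+s\Delta)^{-1}$ and absorbing the remainder gives
$$c\,\mathbb P_n(sD)^2\le\mathbb P_nsD-\mathbb P_n(sD\,s\Delta)+C\lambda^4\beta^4.\tag{A8}$$
We bound the three empirical terms, using $\|D\|_{BV}\le C$.

First, apply (A6) to $(sD)^2$ on the two half-lines. As $q_-+q_+\ge c$,
$$\mathbb P_n(sD)^2\ge c\|D\|_2^2-Cn^{-3/4}.$$

Second, $\hat F$ is nondecreasing, so the projection inequality for $\tilde F$ gives $\int(\bar W'-a\Delta)D\le0$. By (A3) and integration by parts,
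$$\mathbb P_nsD=\int D\,dW\le\int aD\Delta+o_p(\beta^2).$$

Third, we have $P\operatorname{osc}(sD)\le C\delta$ and $\|\operatorname{osc}(s\Delta)\|^2\le C\lambda\beta\delta=o(\beta^2)$. Also
$$\operatorname{osc}(sD\,s\Delta)\le C\lambda\beta\operatorname{osc}(sD)+|sD|\operatorname{osc}(s\Delta).$$
By (A6), $\mathbb P_n(sD\,s\Delta)$ therefore differs from $P(sD\,s\Delta)$ by $o(\beta)(\|D\|_2+\beta)$. In (A2), integrate the off-diagonal terms first in the argument of $\Delta$. By Lemma 1(iii) they are $o_p(\beta)\|D\|_2$. Hence
$$\mathbb P_n(sD\,s\Delta)=\int aD\Delta+o_p(\beta)(\|D\|_2+\beta).$$

The terms $\int aD\Delta$ cancel in (A8), leaving $c\|D\|_2^2\le o_p(\beta)(\|D\|_2+\beta)$. ∎

### A·3. Expansion of the least-squares criterion

On $\Omega$ define
$$B_x=p^{-1}\big[1\{x<r-l\}\{Z(r-x)-Z(l)\}-\kappa_x\{Z(r)-Z(l)\}\big],\qquad BG=\int B_x\,dG(x).$$
Minkowski's inequality and Lemma 1(i) give $\sup_{G\in\mathcal G}\|BG\|\le C\|Z\|_2=O_p(1)$. Put $\varepsilon=1_\Omega(Y-KG_0)$ and $\Lambda(G)=n^{-1}\widehat{LS}(G)-\|\varepsilon\|_n^2$.

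**LEMMA 4.** *Under Conditions 1–3, uniformly over $G\in\mathcal G$,*
$$\Lambda(G)=\{1+o_p(1)\}\|K(G-G_0)\|^2+\beta^2\|BG\|^2+o_p(\beta^2).$$
*In particular, $\|K(\hat G-G_0)\|=O_p(\beta)$.*

*Proof.* Write $h=G-G_0$, $V_G=K_{\hat F}G-KG_0$ and $U_G=Kh+\beta BG$. Then $\Lambda(G)=\|V_G\|_n^2-2\langle\varepsilon,V_G\rangle_n$.

*Linearisation.* By monotonicity, $p_{\hat F}(l,r)$ is at least the average of $\hat F$ over $[r-\mu/3,r]$ minus its average over $[l,l+\mu/3]$. Lemma 3 thus gives $p_{\hat F}\ge c$ on $\Omega$, with probability tending to one. It follows that
$$|\kappa_{\hat F,x}-\kappa_x-\beta B_x|\le C\{|D(l)|+|D(r)|+|D(r-x)|+\lambda^2\beta^2\}.$$
By (A7) and Lemma 3, the right side has empirical norm $o_p(\beta)$, uniformly in $x$. Hence $\sup_G\|V_G-U_G\|_n=o_p(\beta)$.

*Noise in the sizes.* Condition on all the intervals $(L_i,R_i)$. The $\varepsilon_i$ are then independent and centred, with bounded exponential moments. Let $\Pi$ be the $\|\cdot\|_n$-orthogonal projection onto the span of $\kappa_0,\kappa_b,\ldots,\kappa_{Nb}$. Then $\|\Pi\varepsilon\|_n^2=O_p(N/n)=o_p(\beta^2)$.

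The map $x\mapsto\kappa_x$ is Lipschitz in the supremum norm. Together with the linearisation, this shows that $(1-\Pi)KG_0$ and all the $(1-\Pi)\kappa_{\hat F,x}$ have empirical norm at most $Cb$. Since $\hat F$ is a step function, these are only $O(n^2)$ distinct vectors. By a union bound, their inner products with $\varepsilon$ are uniformly $O_p(bn^{-1/2}\log n)=o_p(\beta^2)$. The representation (1) now gives
$$|\langle\varepsilon,V_G\rangle_n|\le o_p(\beta)\|V_G\|_n+o_p(\beta^2).$$

*Change of norm.* The functions $\kappa_x$ are uniformly Lipschitz on $\Omega$, so $\operatorname{osc}(Kh)\le C\delta=o(\beta)$. The line $r-l=x$ meets cells of total probability $O(\delta)$. The bounds on $\sup|Z|$ and $TV(Z)$ then give
$$\|\operatorname{osc}B_x\|^2\le C\lambda\delta(\beta^{-1}+\lambda)\to0.$$
Thus $\|\operatorname{osc}U_G\|=o(\beta)$. Applying (A6) to $U_G^2$ and combining the steps so far gives
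$$\Lambda(G)=\{1+o_p(1)\}\|U_G\|^2+o_p(\beta^2).$$

*The cross term.* The function $pKh=\int\{F(r-x)-F(l)\}_+\,dh(x)$ has, in each coordinate, a derivative of uniformly bounded variation. Now
$$\langle Kh,B_x\rangle=\iint_\Omega(pKh)\,(q/p)\,(pB_x)\,dl\,dr$$
is a sum of four terms, each containing one value of $Z$. In each term, fix the coordinate that does not appear in $Z$, and apply Lemma 1(iii) with $\phi$ a section of $pKh$. Then integrate over the fixed coordinate and over $dG(x)$. The Cauchy–Schwarz inequality gives
$$|\langle Kh,BG\rangle|\le o_p(1)(\|Kh\|+\beta).$$
Expanding $\|U_G\|^2$ proves the formula. The final assertion follows from $\Lambda(\hat G)\le\Lambda(G_0)$. ∎

### A·4. Proof of Theorem 1

By assumption, $K_FG-K_{F_0}G=o(\beta)$ uniformly on $\Omega$ and in $G$. We may therefore replace $\|K(G-G_0)\|$ by $d(G,G_0)$ in Lemma 4. Let $\langle g_1,g_2\rangle_*=\iint_\Omega g_1g_2\,q/p$, so that $\|BG\|=\|pBG\|_*$. Define
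$$A=-(H-\gamma)Z(r)-\{G_0(r-l)-H\}Z(l),\qquad S_G=\int_{[0,r-l)}Z(r-x)\,dG(x)-\gamma Z(r).$$
Almost everywhere on $\Omega$,
$$pBG=A+S_G-(KG-H)\{Z(r)-Z(l)\}-(G-G_0)(r-l)Z(l).$$

Suppose that $G$ is possibly random and that $d(G,G_0)\to_p0$. Compactness and Proposition 1 give $\sup|KG-H|\to_p0$ and $\int_\mu^\tau(G-G_0)^2\to_p0$. Hence
$$\|BG\|^2=\|A\|_*^2+2\langle A,S_G\rangle_*+\|S_G\|_*^2+o_p(1).\tag{A9}$$

*A competitor.* Fix $G^*\in\mathcal S^*$. Construct $G_n\in\mathcal G$ by spreading the mass of $dG^*$ at each $x\in[b,\tau-b)$ uniformly over $[x-b,x+b]$, leaving all other mass in place.

Averaging $\kappa_{F_0,x}$ in this way changes it by $O(b)$ on the strip $|r-l-x|\le b$. Elsewhere the change is $O(b^2)$, because $f_0$ is Lipschitz. Therefore $d(G_n,G_0)=O(b^{3/2})=o(\beta)$.

In $S_{G_n}$, the atom at zero cancels $\gamma Z(r)$. The other unmoved mass tends to zero, and so contributes $o(1)\|Z\|_2$ to the norm. The spread mass contributes $o_p(1)$, by Lemma 1(ii) and Minkowski's inequality. Thus $\|S_{G_n}\|_*=o_p(1)$.

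The inequality $\Lambda(\hat G)\le\Lambda(G_n)$ and Lemma 4 first give $d(\hat G,G_0)\to_p0$. We can then apply (A9) to both curves. Dropping the nonnegative term $\|S_{\hat G}\|_*^2$ yields
$$\{1+o_p(1)\}\beta^{-2}d^2(\hat G,G_0)+2\langle A,S_{\hat G}\rangle_*\le o_p(1).\tag{A10}$$

*The penalty.* Consider first the contribution of the $Z(l)$ term of $A$ to $\langle A,S_G\rangle_*$. For fixed $r$ and $x$, its weight has bounded variation in $l$. By Lemma 1(iii), this contribution is $o_p(1)\|Z\|_1=o_p(1)$, uniformly in $G$.

The contribution of the $Z(r)$ term is $\gamma\chi(0)-\int\chi\,dG$, where
$$\chi(x)=\int w_x(r)Z(r)Z(r-x)\,dr,\qquad w_x(r)=\int\frac qp(H-\gamma)1\{x<r-l\}\,dl.$$
The $w_x$ are uniformly Lipschitz on $[0,\tau]$, and $w_x=w_0$ for $x<\mu$. Also $w_0\ge0$, since $H=K_{F_0}G^*\ge\gamma$.

For $x\ge\omega$, Lemma 1(i) gives $\chi(x)=o_p(1)$ uniformly. For $x\le\omega$, the inequality $2Z(r)Z(r-x)\le Z(r)^2+Z(r-x)^2$ gives $\chi(x)\le\chi(0)+C\omega\lambda^2$. Consequently, uniformly in $G$,
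$$\langle A,S_G\rangle_*\ge\chi(0)\{\gamma-G(\omega)\}-o_p(1).\tag{A11}$$

*Conclusion.* Compactness and (A1) give $\hat G(\omega)\le\gamma+o_p(1)$. Since $0\le\chi(0)=O_p(1)$, (A10) and (A11) imply
$$d(\hat G,G_0)=o_p(\beta),\qquad\chi(0)\{\gamma-\hat G(\omega)\}\to_p0.$$

If $H$ is not identically $\gamma$, Lemma 1(i) shows that $\chi(0)$ converges to a positive constant. Hence $\hat G(\omega)\to_p\gamma$. Along any subsequence on which this convergence and $d(\hat G,G_0)\to0$ hold almost surely, every $L_1$ limit point lies in $\mathcal S$. By (A1) its initial value is at least $\gamma$, so it lies in $\mathcal S^*$.

If $H\equiv\gamma$, then $G^*\equiv\gamma$. Every $G\in\mathcal S$ then equals $\gamma$ on $[\mu,\tau)$, is at most $\gamma$, and has $K_{F_0}G=\gamma$. So $\mathcal S=\{G^*\}$, and the conclusion follows from $d(\hat G,G_0)\to_p0$.

Finally, suppose that $G(0)=0$ is imposed. Move the atom of $G_n$ from zero to $1/n$. This changes $K_{F_0}G_n$ by $O(1/n)$. It changes $S_{G_n}$ by $o_p(1)$ in norm, because $\|Z-Z(\cdot-1/n)\|_2^2\le C\lambda/(n\beta)$. The rest of the proof is unchanged. ∎

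### A·5. Proof of Theorem 2

Let $\mathcal L=\prod_j(d/dt+\theta_j)^{1+\deg\pi_j}$, which is the constant-coefficient operator of least order annihilating $f_0$. The span of the functions $x\mapsto f_0(r-x)$, $r\in[\mu,\tau]$, contains their derivatives in $r$. It therefore equals the $k$-dimensional space $\{\Phi':\Phi\in\mathcal U\}$. We also have
$$\int_0^\mu G\Phi'\,dx=\int_{[0,\mu]}\{\Phi(\mu)-\Phi(x)\}\,dG(x).$$
By Proposition 1, $G\in\mathcal G$ thus belongs to $\mathcal S$ exactly when $G=G_0$ on $[\mu,\tau)$ and $dG$ has the moments (3).

By Rolle's theorem, a nonzero member of $\mathcal U$ has at most $k$ real zeros, counted with multiplicity. So $\mathcal U$ is a Chebyshev system. We use the theorem on principal representations (Karlin & Studden, 1966, Chapter II, §§2–3). For a Chebyshev system of dimension $k+1$ on $[0,\mu]$, the moments of a finite positive measure with infinite support are reproduced by positive atoms at zero, at $\lfloor k/2\rfloor$ interior points and, if $k$ is odd, at $\mu$. Applying this to $dG_0$ gives a function $G^*\in\mathcal S$ of the stated form.

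Hermite interpolation gives $\Phi\in\mathcal U$ with $\Phi(0)=1$, double zeros at the interior nodes and, if $k$ is odd, a zero at $\mu$. These account for $k$ zeros. Hence $\Phi\ge0$ on $[0,\mu]$, and $\Phi$ has no other zeros. For every $G\in\mathcal S$,
$$G(0)\le\int_{[0,\mu]}\Phi\,dG=\int_{[0,\mu]}\Phi\,dG^*=G^*(0).$$
Equality forces $dG$ on $[0,\mu]$ to be carried by the nodes. There are at most $k+1$ nodes, so (3) determines the weights. Thus $\mathcal S^*=\{G^*\}$. As $G_0\ne G^*$, we have $G_0(0)<G^*(0)$. ∎

### A·6. Proof of Theorem 3

Use the coordinates $y=r-l$ and $r$ on $\Omega$, and let $\mathcal L$ act on $r$ with $y$ fixed. For $h=G-G_0$ we have $\mathcal LM_{h,F_0}=0$, and therefore
$$\mathcal LM_{h,F_n}=\epsilon_n\mathcal LM_{h,\Gamma}.\tag{A12}$$

Suppose that $\mathcal LM_{h,\Gamma}=0$ on $\Omega$, and fix $y\in(\mu,\tau)$. The convolution $u=(h1_{[0,y]})*\Gamma'$ is real analytic and satisfies $\mathcal Lu=0$ on $(y,\tau)$, hence on the whole line. It is also integrable, so $u=0$. The Fourier transform of $\Gamma'$ does not vanish near zero, and that of $h1_{[0,y]}$ is entire. It follows that $h=0$ almost everywhere on $[0,y]$. Letting $y\uparrow\tau$ proves the identification statement.

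The same argument gives a criterion for consistency. Let $h_n=G_n-G_0$ for random $G_n\in\mathcal G$, and suppose that
$$\iint\psi\,M_{h_n,F_n}=o_p(\epsilon_n)\tag{A13}$$
for every smooth $\psi$ compactly supported in the interior of $\Omega$. Apply this to $\mathcal L^*\psi$, where $\mathcal L^*$ is the formal adjoint. By (A12), $\iint\psi\,\mathcal LM_{h_n,\Gamma}\to_p0$. These functionals are continuous in $L_1$, and they all vanish only at $h=0$. On the compact set $\{G\in\mathcal G:\|G-G_0\|_1\ge\eta\}$, the maximum modulus of finitely many of them is bounded away from zero. Hence (A13) implies $\|h_n\|_1\to_p0$.

(a) By Lemma 4, the left side of (A13) is $O_p(\beta)$ for $\hat G$, and $\beta=o(\epsilon_n)$.

(b) This is a case of Theorem 2.

(c) Put $\bar q=q_-+q_+$. For $t\in[0,\tau]$ and rectangles $E$ with sides parallel to the $l$ and $r$ axes, define
$$\hat m(E)=\mathbb P_n\frac{Y1_{E\cap\Omega}}q,\qquad\hat I(t)=\mathbb P_n\left\{\frac{1(L=-\infty,R\le t)}{\bar q(R)}-\frac{1(R=\infty,0\le L\le t)}{\bar q(L)}\right\}+\int_0^t\frac{q_+}{\bar q}.$$
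These are unbiased for $\iint_{E\cap\Omega}M_{G_0,F_n}$ and $\int_0^tF_n$. The maximal inequality used in (A5) shows that both errors are uniformly $O_p(n^{-1/2})$.

For an arbitrary distribution function $F^\circ$, write $M_{G,F^\circ}=\int\{F^\circ(r-x)-F^\circ(l)\}_+\,dG(x)$. Let $(\check G,\check F)$ minimise, to within $1/n$,
$$\sup_E\Big|\hat m(E)-\iint_{E\cap\Omega}M_{G,F^\circ}\Big|+\sup_t\Big|\hat I(t)-\int_0^tF^\circ\Big|$$
over $G\in\mathcal G$ and distribution functions $F^\circ$. Comparison with $(G_0,F_n)$ and integration by parts give
$$\iint\psi\,(M_{\check G,\check F}-M_{G_0,F_n})=O_p(n^{-1/2}),\qquad\sup_{\|w\|_{BV}\le1}\Big|\int_0^\tau w(\check F-F_n)\Big|=O_p(n^{-1/2}).$$
Now $M_{\check G,\check F}-M_{\check G,F_n}$ is a mixture over $d\check G(x)$ of
$$1\{x<r-l\}\{(\check F-F_n)(r-x)-(\check F-F_n)(l)\}.$$
By the second bound, its integral against $\psi$ is $O_p(n^{-1/2})$. So the left side of (A13) is $O_p(n^{-1/2})$ for $\check G$, which proves (c).

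(d) For $G=G_0$ and $G=G^*$, take $Y(x)=\nu1\{\nu\zeta\le G(x)\}$ with $\zeta$ uniform on $(0,1)$. The intervals have the same law in the two models. Given an interval in $\Omega$, $Y/\nu$ is Bernoulli with mean $K_{F_n}G/\nu$.

The two means are within $O(\epsilon_n)$ of $H/\nu$. This function is bounded away from zero and one, since $G_0$ is strictly increasing on $[0,\mu]$. The Kullback–Leibler divergence between the two sample laws is therefore $O(n\epsilon_n^2)=O(1)$. No sequence of tests can then have both error probabilities tending to zero, whereas an estimator consistent under both models would supply one. ∎
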